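\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Optimal collision avoidance without a compass:\\ a discontinuous mean-field transition in swarms that observe finitely many neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field solution of the optimal collision avoidance problem for active Brownian particles has a continuous flocking transition at the value $h=2$ of a tradeoff parameter. It presumes that every agent knows the mean heading exactly. Here we ask what can be achieved when an agent perceives only the relative headings of $k$ others, drawn independently from a homogeneous stationary swarm. We prove that, whatever the steering rule, every non-uniform distribution of headings costs at least $D^2/(2k)$ more per agent than it does with full information, $D$ being the rotational diffusivity. The optimal transition is therefore discontinuous for every finite $k$. A matching construction shows that, as $k\to\infty$, it occurs at $h-2\sim\sqrt{7/(2k)}$, with a polarization jump asymptotic to $(8/(7k))^{1/4}$. The best additive Vicsek rule needs $h-2\sim\sqrt{8/k}$. We also prove lower bounds that make weak order unprofitable for agents with unlimited memory and a finite observation rate and, with no factorization assumption, for large stationary swarms of definite polarization that observe relative headings on networks of bounded degree.
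\end{abstract}

\section{Introduction}

A bird in a flock learns where the group is going from a handful of companions: starlings, for instance, appear to attend to six or seven \cite{ballerini}. Agent-based models, beginning with that of Vicsek and coworkers \cite{vicsek}, show that such local information can suffice for global order. Whether order then appears gradually or abruptly is a delicate matter. The answer depends on how noise enters the rule \cite{aldana03,aldana07} and on the formation of density bands \cite{gregoire,martin}. In these studies the rule is prescribed and its parameters are varied.

Borra, Cencini and Celani \cite{BCC} instead derived the rule from a task, namely minimizing the sum of a collision cost and a quadratic steering cost. Their mean-field optimum is given by a Mathieu function and has a second-order transition at the value $h=2$ of a single tradeoff parameter. Near the transition, a sinusoidal control of Vicsek type recovers $7/8$ of the optimal gain. The closely related Kuramoto mean field game \cite{yin,CCS} also has a continuous bifurcation, as recently proved in the discounted case by Munoz \cite{munoz}. In all these problems each agent knows the distribution of the whole population relative to itself. In effect it carries a compass that points along the mean heading. The authors of \cite{BCC} note that local interactions would be more realistic.

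In this paper we determine how far their solution can be carried over to agents without such a compass. What is the least steering effort that sustains a given polarization, over all rules based on $k$ relative headings? Does the continuous transition survive? The closest lower bounds known to us are those of Bamieh, Jovanovi\'c, Mitra and Patterson \cite{bamieh} and their extension to dynamic feedback \cite{tegling}. They concern linear controllers on lattices, and the scaling of fluctuations with system size. Optimal behavior with limited information has also been studied for a single navigator \cite{betancourt} and for mean-field systems with constrained signaling \cite{blumenthal}. Our bounds allow arbitrary nonlinear rules and concern the onset of order. They come from a simple observation. When the polarization is small, little torque is needed on average, but the direction of the swarm is hard to estimate. The two effects compensate and leave a fixed cost.

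In Sec.~\ref{sec:opt} we formulate the problem in the homogeneous mean-field setting of \cite{BCC}, with independently sampled neighbors. We prove that the fixed cost is at least $1/(2k)$ in natural units, and deduce that the transition is discontinuous for every $k$ (Sec.~\ref{sec:fixed}). We then show that the bound is asymptotically attained for large $k$, which gives the threshold and the jump with sharp constants (Sec.~\ref{sec:crit}). Section~\ref{sec:vicsek} compares the optimum with Vicsek rules. In Sec.~\ref{sec:beyond} we prove lower bounds, not claimed to be sharp, for agents with memory and for the $N$-agent dynamics on observation networks of bounded degree. Section~\ref{sec:disc} discusses the results. The longer proofs are in the Appendices.

\section{Optimal control with finitely many neighbors}\label{sec:opt}

\subsection{The problem with full information}

We consider active Brownian particles in a periodic two-dimensional domain,
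\begin{equation}\label{dyn}
dx_i=u_0(\cos\theta_i,\sin\theta_i)\,dt,\qquad d\theta_i=f_i\,dt+\sqrt{2D}\,d\xi_i ,
\end{equation}
where the $\xi_i$ are independent Brownian motions and the torques $f_i$ are the controls. We set $D=1$, so that costs are measured in units of $D^2$. Angular integrals and densities refer to the measure $d\theta/2\pi$. For a smooth positive density $\rho$ of headings we write $\av{g}=\int g\rho$ and
\begin{equation}
m=|\av{e^{i\theta}}|,\qquad s=\rho'/\rho,\qquad J=\av{s^2},\qquad J_2=\av{s'^2}.
\end{equation}
Thus $m$ is the polarization and $J$ is the Fisher information. We will use the elementary inequalities (Appendix~\ref{app:ineq})
\begin{equation}\label{ineq}
J_2\ge\max(J,J^2),\qquad \frac J2\ge m^2+\frac{m^4}4,\qquad 1-m^2\ge\frac1{1+J}.
\end{equation}

Relative to the uncontrolled, disordered swarm, the mean-field cost per agent of \cite{BCC} is
\begin{equation}\label{cost}
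\cC=W-\frac h2\,m^2,\qquad W=\frac12\,\E f^2 .
\end{equation}
The tradeoff parameter $h>0$ is the number density times the angular collision cost, divided by $D^2$. Flocking pays when $\cC<0$.

With full information, the cheapest torque that sustains $\rho$ is $f=s(\theta)$, and $W=J/2$. Let $I(m)$ be the minimum of $J/2$ at polarization $m$. For $q\ge0$, let $\lambda(q)$ be the lowest periodic eigenvalue of $-2\partial_\theta^2-q\cos\theta$, and let $\rho_q$ be the square of its normalized eigenfunction. This density is even, positive and smooth in $(q,\theta)$, with $\rho_q=1+q\cos\theta+O(q^2)$. Its polarization $m(q)=-\lambda'(q)$ has positive derivative and increases from $0$ to $1$. By the Rayleigh principle,
\begin{equation}\label{legendre}
I(m(q))=\lambda(q)+q\,m(q),
\end{equation}
and the minimum is attained at $\rho_q$. The Mathieu expansion $\lambda(q)=-q^2/4+7q^4/256+O(q^6)$, see \cite[Appendix B]{BCC}, gives
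\begin{equation}\label{Iexp}
I(m)=m^2+\tfrac7{16}m^4+O(m^6).
\end{equation}
Minimizing $I(m)-hm^2/2$ reproduces the continuous transition of \cite{BCC}, with $m^2\sim\frac47(h-2)$ and $\cC\sim-\frac17(h-2)^2$ as $h\downarrow2$.

\subsection{Controls based on $k$ neighbors}\label{sec:model}

We keep the cost \eqref{cost} and the factorization and homogeneity assumptions of \cite{BCC}, and change only what an agent knows. An agent with heading $\theta$ applies the torque
\begin{equation}\label{rule}
f=f(\theta_1-\theta,\dots,\theta_k-\theta),
\end{equation}
where $f$ is any bounded measurable function of $k$ angles. The headings $\theta_1,\dots,\theta_k$ of its neighbors are independent samples from $\rho$. This is the usual kinetic description of a swarm in which neighbors are rapidly renewed. The mean torque is
\begin{equation}\label{b}
b(\theta)=\E[f\mid\theta]=\int f(y_1,\dots,y_k)\prod_{j=1}^k\rho(\theta+y_j),
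\end{equation}
where the integral is over $y$.

We call $(f,\rho)$ a \emph{state} if $\rho$ solves the stationary Fokker--Planck equation $\rho''=(b\rho)'$. Equivalently, $\rho'=b\rho-\gamma$ for a constant current $\gamma$. By \eqref{b}, $b$ is as regular as $\rho$, so that both are smooth by iteration. Moreover $\rho>0$, since a zero of $\rho$ would force $\gamma=0$ and then $\rho\equiv0$. Hence
\begin{equation}\label{stat}
b=s+\gamma/\rho .
\end{equation}
The rule may be tailored to $h$, to $k$ and to the shape of $\rho$. Only the agent's orientation relative to $\rho$ has to be inferred.

Let $I_k(m)$ be the infimum of $W$ over states of polarization $m$, and let $\cC_k(h)$ be the infimum of $\cC$ over all states. The function $\cC_k$ is concave and nonincreasing, and it is nonpositive because $(0,1)$ is a state. We define the threshold by
\[
h_k=\sup\{h:\ \cC_k(h)=0\}.
\]
It is finite, since states with $m>0$ exist (Sec.~\ref{sec:additive}).

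\subsection{The fixed cost of order}\label{sec:fixed}

With full information, the cost of order vanishes with the order itself. This fails for every finite $k$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$. Every state with $\rho\not\equiv1$ satisfies
\begin{equation}\label{main}
W\ \ge\ \frac J2+\frac{J_2}{2kJ}\ \ge\ I(m)+\frac1{2k}.
\end{equation}
Consequently $h_k\ge2+\sqrt{2/k}$, and every state with $\cC<0$ has
\begin{equation}\label{jump}
m^2>\frac1{k(h-2)} .
\end{equation}
The optimal cost has a corner at $h_k$: its left derivative is $0$, and its right derivative is at most $-1/[2k(h_k-2)]$.
\end{theorem}

\begin{proof}
We have $\E f^2=\av{b^2}+\av{\Var(f\mid\theta)}$. Differentiating \eqref{b} gives
\[
b'(\theta)=\E\Big[f\sum_{j=1}^k s(\theta_j)\ \Big|\ \theta\Big].
\]
The sum has mean zero and variance $kJ$. The Cauchy--Schwarz inequality then yields the Cram\'er--Rao bound
\[
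\Var(f\mid\theta)\ge\frac{b'(\theta)^2}{kJ}.
\]
Since $\int s=\int ss'=0$, Eq.~\eqref{stat} gives
\begin{equation}\label{current}
\av{b^2}=J+\gamma^2\!\int\frac1\rho\ \ge J,\qquad
\av{b'^2}=J_2+\gamma^2\!\int\frac{s^2}\rho\ \ge J_2 .
\end{equation}
This proves the first inequality in \eqref{main}. The second follows from $J_2\ge J$.

If $\cC<0$, then $m>0$, and \eqref{main} and \eqref{ineq} imply
\begin{equation}\label{pay}
\frac{h-2}2\,m^2-\frac{m^4}4>\frac1{2k}.
\end{equation}
This gives $h>2$ and \eqref{jump}. The left side is at most $(h-2)^2/4$, which gives the bound on $h_k$. Finally, let $h_k<h<h'$. Using at $h'$ a sequence of states that is minimizing at $h$, we obtain from \eqref{jump}
\[
\cC_k(h')\le\cC_k(h)-\frac{h'-h}{2k(h-2)}.
\]
Letting $h\downarrow h_k$ proves the last assertion.
\end{proof}

Rules that vary periodically in time do not avoid the fixed cost. For a smooth positive solution of $\partial_t\rho=\rho''-(b\rho)'$, integration by parts gives
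\begin{equation}\label{flow}
\frac d{dt}\av{\log\rho}=\av{bs}-J,\qquad \frac{dJ}{dt}=2\av{b's'}-2J_2 .
\end{equation}
We can then replace \eqref{current} by $\av{b^2}\ge2\av{bs}-J$ and $\av{b'^2}\ge2\av{b's'}-J_2$. As long as $\rho\not\equiv1$, we find
\[
W\ge\frac J2+\frac{J_2}{2kJ}+\frac d{dt}\Big[\av{\log\rho}+\frac{\log J}{2k}\Big],
\]
and the last term averages to zero over a period.

\subsection{Critical behavior}\label{sec:crit}

For large $k$, the bound \eqref{main} cannot be improved at order $1/k$. Let $\kappa(m)$ be the value of $J_2/J$ for the density $\rho_q$ of polarization $m$. Since $s=-q\sin\theta+O(q^2)$, we have $\kappa(m)\to1$ as $m\to0$.

\begin{theorem}\label{thm:sharp}
{\rm(i)} Fix $m_0<1$. Uniformly for $0<m\le m_0$ with $km^2$ sufficiently large,
\begin{equation}\label{upper}
I_k(m)\le I(m)+\frac{\kappa(m)+O\big((km^2)^{-1/2}\big)}{2k}.
\end{equation}
For each fixed $m\in(0,1)$, we have $2k\,[I_k(m)-I(m)]\to\kappa(m)$ as $k\to\infty$.

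{\rm(ii)} For each fixed $t\ge0$,
\begin{equation}\label{window}
\lim_{k\to\infty}k\,\cC_k\big(2+t/\sqrt k\big)=\min\Big(0,\ \frac12-\frac{t^2}7\Big).
\end{equation}
In particular $h_k-2\sim\sqrt{7/(2k)}$. If $h-2\sim\sqrt{7/(2k)}$ as $k\to\infty$, then every sequence of states with $\cC<0$ has $m\sim(8/(7k))^{1/4}$.
\end{theorem}

Part (i) is proved in Appendix~\ref{app:constr}. In the rule constructed there, the agent forms an asymptotically efficient estimate of the mean heading and steers toward it with the Mathieu control. Each harmonic of the control is slightly amplified, so as to compensate exactly for the blurring caused by the estimation error.

\begin{proof}[Proof of {\rm(ii)}]
Write $h=2+t/\sqrt k$ and $m^2=y/\sqrt k$. If $\cC<0$, then $y<2t$ by \eqref{pay}. Equations \eqref{main} and \eqref{Iexp} then give, uniformly for bounded $t$,
\begin{equation}\label{parabola}
k\,\cC\ge\frac7{16}\Big(y-\frac{4t}7\Big)^2+\frac12-\frac{t^2}7+O(k^{-1/2}).
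\end{equation}
This proves the lower bound in \eqref{window}. For the upper bound with $t>0$, take $y=4t/7$. Then $m\to0$ and $km^2\to\infty$, so that \eqref{upper} applies with $\kappa(m)\to1$.

It follows that $\cC_k<0$ for large $k$ if $t^2>7/2$. If $t^2<7/2$, then \eqref{parabola} excludes states of negative cost for large $k$. This locates $h_k$. Finally, if $t^2\to7/2$ and $\cC<0$, then \eqref{parabola} forces $y\to\frac47\sqrt{7/2}=\sqrt{8/7}$.
\end{proof}

The continuous transition is thus recovered only slowly. The extra cost is of order $k^{-1}$, but the shift of the threshold is of order $k^{-1/2}$ and the jump is of order $k^{-1/4}$.

\section{Vicsek control vs optimal solution}\label{sec:vicsek}

\subsection{The additive rule}\label{sec:additive}

The natural finite-$k$ version of the sinusoidal control of \cite{BCC} is the additive Vicsek rule
\begin{equation}\label{add}
f=\frac Rk\sum_{j=1}^k\sin(\theta_j-\theta).
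\end{equation}
With the mean heading at $0$, its mean torque is $b=-K\sin\theta$, where $K=Rm$. Its non-uniform states are therefore the von Mises densities $\rho\propto e^{K\cos\theta}$, and every $K>0$ occurs for a suitable $R$. For these densities, $\av{\sin^2\theta}=m/K$ and $J=Km$. Also, $K=2m+m^3+O(m^5)$ for small $m$, and $m=1-1/(2K)+O(K^{-2})$ for large $K$. Since
\[
\av{\Var(\sin(\theta_1-\theta)\mid\theta)}=\av{\sin^2\theta}\big(2\av{\cos^2\theta}-m^2\big),
\]
the control cost is exactly
\begin{equation}\label{Wadd}
W=\frac{Km}2+\frac1{2k}\Big(\frac{2K}m-2-Km\Big).
\end{equation}
It was noticed in \cite{BCC} that the best coupling $R$ jumps from zero to a finite value at the transition, although $m$ does not jump. Equation \eqref{Wadd} shows the consequence for finite $k$: a finite coupling turns sampling noise into torque however small $m$ is.

\subsection{Comparison with the optimum}

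\paragraph{Critical regime.}
For small $m$, Eq.~\eqref{Wadd} reads $W=m^2+m^4/2+1/k+O(m^6+m^2/k)$. The fixed cost is twice the asymptotically optimal one. Let $\cC_k^{\rm add}$ be the least cost among the rules \eqref{add}. The argument leading to \eqref{window} gives
\begin{equation}
\lim_{k\to\infty}k\,\cC_k^{\rm add}\big(2+t/\sqrt k\big)=\min\Big(0,\ 1-\frac{t^2}8\Big),
\end{equation}
and a threshold at $h-2\sim\sqrt{8/k}$. For fixed $t$ with $7/2<t^2<8$ and large $k$, flocking pays, but the best additive rule recovers none of the gain.

Normalizing the rule does not close the gap. Suppose only that the mean torque is a pure first harmonic, as it is for $f\propto\sin(\arg\sum_je^{i\theta_j}-\theta)$. Then $\rho$ is again a von Mises density, and \eqref{main} gives $W\ge m^2+m^4/2+1/(2k)+O(m^6)$. No such rule pays unless $h-2\ge(2-o(1))/\sqrt k$.

\paragraph{Strong coupling.}
Here the additive rule is optimal up to a bounded error. For every fixed $k$,
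\begin{equation}\label{strong}
\cC_k(h)=-\frac h2+\sqrt{\Big(1+\frac1k\Big)h}+O(1)\qquad(h\to\infty).
\end{equation}
Indeed, put $a=1+1/k$. By \eqref{main} and \eqref{ineq}, every state satisfies
\[
\cC+\frac h2\ge\frac{aJ}2+\frac h{2(1+J)}\ge\sqrt{ah}-\frac a2 .
\]
Equation \eqref{Wadd} with $K=\sqrt{h/a}$ gives the matching upper bound.\footnote{With full information, the same argument with $a=1$ gives $-h/2+\sqrt h+O(1)$. The coefficient $3/4$ of $\sqrt h$ printed in \cite[Sec.~2.4]{BCC} should read $1$.}

\section{Beyond instantaneous and independent observations}\label{sec:beyond}

The fixed cost might be suspected to come from the absence of memory, or from the independence of the neighbors. We now remove each assumption in turn.

\subsection{Agents with memory}

Memory can enhance order in models of Vicsek type \cite{durve}. An agent that could average infinitely many observations in a short time would have a compass, so the relevant constraint is now the rate of observation.

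Consider an agent with $d\theta_t=f_t\,dt+\sqrt2\,d\xi_t$, in a swarm with a smooth positive heading density $\rho$. At the times of a Poisson process of rate $\nu$ it reads $\theta^*-\theta_t$, where $\theta^*$ is a fresh sample from $\rho$. It may also have some initial knowledge $Y_0$. We assume that the conditional density of $\theta_0$ given $Y_0$ is smooth and positive, with finite expected Fisher information. The noise, the observation times and the samples are independent of each other and of $(\theta_0,Y_0)$. The torque $f_t$ is any bounded measurable function of $t$ and of the \emph{record}, which consists of $Y_0$ and all past observation times and readings. Self-consistency means that $\theta_t$ has density $\rho$ for all $t$.

\begin{theorem}\label{thm:memory}
Every self-consistent strategy with $\rho\not\equiv1$ has $\nu\ge2$ and
\begin{equation}
W:=\liminf_{T\to\infty}\frac1{2T}\int_0^T\E f_t^2\,dt\ \ge\ I(m)+\frac1{4\pi^2}\max\Big(\frac1\nu,\frac m{\sqrt\nu}\Big).
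\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:memory}. With the cost \eqref{cost}, it follows from \eqref{ineq} that flocking pays only if
\[
(h-2)\,m^2>\frac1{2\pi^2\nu}\qquad\text{and}\qquad h-2>\frac{m^2}2+\frac1{2\pi^2m\sqrt\nu}\ge c\,\nu^{-1/3},
\]
where $c>0$ is an absolute constant. At a given $h$, arbitrarily weak order is again unprofitable.

\subsection{Arbitrary observation networks}

We return to the $N$-agent dynamics \eqref{dyn}, on a flat torus of any size and with any speed $u_0\ge0$. Both may depend on $N$. Agent $i$ observes a set $\mathcal N_i(x)$ of other agents, which may depend measurably on all the positions $x$. We assume that each agent observes at most $k$ others and is observed by at most $\Delta k$ others. This covers every fixed graph of degree at most $k$. It also covers the $k$ nearest neighbors, for which $\Delta=6$ in the absence of ties. The torques are bounded measurable functions
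\begin{equation}\label{netrule}
f_i=f_i\big(x,(\theta_j-\theta_i)_{j\in\mathcal N_i(x)}\big),
\end{equation}
which may depend on $i$ and $N$, as may their bounds. Headings enter \eqref{netrule} only through their differences. In particular, an agent cannot use the angle between its own heading and the line to a neighbor.

Let $M=N^{-1}\sum_je^{i\theta_j}$ and $W_N=(2N)^{-1}\sum_i\E f_i^2$.

\begin{theorem}\label{thm:network}
For $m_0<1$ and $\Delta\ge1$ there is $c=c(m_0,\Delta)>0$ with the following property. Fix $k\ge1$, and consider any sequence of stationary laws of such systems along which $N\to\infty$ and $|M|$ converges in probability to a constant $m\in(0,m_0]$. Then
\begin{equation}\label{net}
\liminf_{N\to\infty}W_N\ \ge\ I(m)+c\,\min\Big(\frac1k,\frac m{\sqrt k}\Big).
\end{equation}
\end{theorem}

The proof, in Appendices~\ref{app:entropy} and \ref{app:network}, assumes neither factorization nor spatial homogeneity. If collisions are charged at the mean-field rate \eqref{cost}, such a sequence can have a negative limiting cost only if
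\[
\frac{h-2}2\,m^2-\frac{m^4}4>c\,\min\Big(\frac1k,\frac m{\sqrt k}\Big).
\]
This requires $h-2\ge c'/\sqrt k$ with $c'=c'(m_0,\Delta)>0$, and it keeps $m$ away from zero for given $k$ and $h$. Within this class, correlations between agents cannot improve the exponent of the threshold shift in Theorem~\ref{thm:sharp}.

\section{Discussion}\label{sec:disc}

In the homogeneous mean-field problem, the second-order transition of \cite{BCC} does not survive the restriction to finitely many sampled neighbors. The best swarm is either uncontrolled or ordered by a finite amount. The mechanism involves no density bands. Nor is it a property of a particular rule: the additive rule \eqref{add} orders continuously as $R$ increases through $2$, but its weakly ordered states are never worth their cost.

Several questions remain open. The constants of Theorem~\ref{thm:sharp} are asymptotic, and we have not determined $h_k$ for a given small $k$. We have not constructed strategies that match Theorems~\ref{thm:memory} and \ref{thm:network}. In particular, we do not know whether a suitable network can lower the constant in $1/(2k)$. Finally, the collision cost was always the mean-field one. Agents that see the bearings of their neighbors and pay for actual contacts could dodge one another, or align only locally, and our bounds do not address those gains.

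\appendix

\section{Proof of the inequalities \eqref{ineq}}\label{app:ineq}

Since $\av{s'}=-J$, we have $J_2\ge J^2$. The bound $J_2\ge J$ is classical and underlies the proof of the logarithmic Sobolev inequality on the circle in \cite{emery}. Put $\zeta=\sqrt\rho$. Integration by parts gives $\int\zeta''\zeta'^2/\zeta=\frac13\int\zeta'^4/\zeta^2$. By Wirtinger's inequality,
\begin{equation}\label{J2}
J_2=4\int\Big(\zeta''-\frac{\zeta'^2}\zeta\Big)^2=4\int\zeta''^2+\frac43\int\frac{\zeta'^4}{\zeta^2}\ \ge\ 4\int\zeta'^2=J .
\end{equation}

Next, let $a_n=a_{-n}$ be the moduli of the Fourier coefficients of $\zeta$, and let $p=\sum_{n\ge1}a_n^2$. Then $J/2\ge4p$, while
\[
m\le2\sum_{n\ge0}a_na_{n+1}\le2\sqrt{p(1-p)}.
\]
Hence $4p\ge m^2+4p^2\ge m^2+m^4/4$.

Finally, with the mean heading at $0$, we have $m=-\av{s\sin\theta}$. Thus $m^2\le J\av{\sin^2\theta}\le J(1-m^2)$, which is the third inequality.

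\section{An asymptotically optimal rule}\label{app:constr}

We prove Theorem~\ref{thm:sharp}(i). Put $v=1/(km^2)$, which is assumed small. Implied constants may depend on $m_0$, but not on $m$ or $k$.

\paragraph{The density.}
Fix $q_0$ with $m(q_0)>m_0$. The function $\log\rho_q$ is smooth in $(q,\theta)$ and vanishes at $q=0$, so each of its $C^r$ norms is $O(q)$ on $[0,q_0]$. Truncate its Fourier series at degree $d=\lfloor v^{-1/3}\rfloor$, exponentiate and normalize. The resulting even density $\rho$ satisfies
\[
\|\log\rho-\log\rho_q\|_{C^2}=O(qd^{-6})=O(qv^2),\qquad \|\log\rho\|_{C^r}=O(q)\quad\text{for each }r.
\]
For $\rho_q$, the polarization is of order $q$, and $J$ and $J_2$ are of order $q^2$. The truncation therefore changes each of them by a factor $1+O(v^2)$. By continuity we can choose $q$ so that $\rho$ has polarization exactly $m$. Then $q\asymp m$ and $m(q)=m(1+O(v^2))$. Since $I'(m(q))=q$, the density $\rho$ satisfies
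\begin{equation}\label{trunc}
\frac J2=I(m)+O(m^2v^2)=I(m)+O\Big(\frac vk\Big),\qquad \frac{J_2}J=\kappa(m)+O(v^2),\qquad J\asymp m^2 .
\end{equation}

\paragraph{The estimator.}
We use the classical one-step improvement of a preliminary estimator \cite[Sec.~5.7]{vdv}, with bounds that stay uniform as $m\to0$. Set
\[
\Theta_0=\arg\sum_{j=1}^ke^{i\theta_j}\in(-\pi,\pi],\qquad
\Theta=\Theta_0-\frac1{kJ}\sum_{j=1}^ks(\theta_j-\Theta_0).
\]
These are defined almost everywhere. A common rotation of the $\theta_j$ rotates $\Theta$ by the same angle, modulo $2\pi$. The law of $\Theta$ is symmetric because $\rho$ is even. By Taylor's formula, for some angle $\alpha$,
\begin{equation}\label{taylor}
\Theta=-\frac{\sum_js(\theta_j)}{kJ}+\Theta_0\,\frac{\sum_j[s'(\theta_j)+J]}{kJ}-\frac{\Theta_0^2}2\,\frac{\sum_js''(\theta_j-\alpha)}{kJ}.
\end{equation}

We estimate each factor in $L^p$, for any fixed finite $p\ge2$. The first two sums have independent centered terms of size $O(m)$. The first two fractions are therefore $O(m\sqrt k/(kJ))=O(\sqrt v)$. The inequality $|\arg z|\le\pi|z-m|/m$, applied to $z=k^{-1}\sum_je^{i\theta_j}$, gives $\Theta_0=O(\sqrt v)$.

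For deterministic $\alpha$, the last sum has mean $k\int s''(\theta-\alpha)(\rho-1)=O(km^2)$. Its centered part and the $\alpha$-derivative of that part are both $O(m\sqrt k)$. The bound $\sup|g|\le\int|g|+2\pi\int|g'|$ shows that the same holds for the supremum of the centered part over $\alpha$. The last fraction is therefore $O(1)$.

By H\"older's inequality, the last two terms of \eqref{taylor} are $O(v)$ in $L^4$. The first has variance $1/(kJ)\asymp v$. Thus
\begin{equation}\label{moments}
\E\Theta^2=\frac{1+O(\sqrt v)}{kJ},\qquad \E\Theta^4=O(v^2).
\end{equation}

\paragraph{The rule.}
Write $s=\sum_{n=1}^ds_n\sin n\theta$, and let $c_n=\E\cos n\Theta=1-O(n^2v)$. For $n\le d$ we have $n^2v\le v^{1/3}$, so that $c_n\ge1/2$. Define
\begin{equation}
f=F(\theta-\Theta),\qquad F(\theta)=\sum_{n=1}^d\frac{s_n}{c_n}\sin n\theta .
\end{equation}
This rule is bounded and invariant under common rotations, so it has the form \eqref{rule}. By symmetry, $\E[\sin n(\theta-\Theta)\mid\theta]=c_n\sin n\theta$. Hence $b=s$, and $(f,\rho)$ is exactly a state.

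Furthermore, $\|F-s\|_{C^2}=O(v\sum_nn^4|s_n|)=O(mv)$. Therefore
\[
F(\theta-\Theta)-F(\theta)=-s'(\theta)\Theta+O(mv|\Theta|+m\Theta^2).
\]
By \eqref{moments}, the error has $L^2$ norm $O(mv)=O(\sqrt{v/k})$. It follows that
\[
\av{\Var(f\mid\theta)}\le\E\big[F(\theta-\Theta)-F(\theta)\big]^2\le\frac{J_2/J+O(\sqrt v)}k .
\]
Adding $\av{b^2}=J$ and using \eqref{trunc} proves \eqref{upper}.

\paragraph{The limit at fixed polarization.}
Fix $m=m(q)\in(0,1)$. Take states of polarization $m$ and mean heading $0$ with $W\le I_k(m)+k^{-2}$. By \eqref{main} and \eqref{upper}, $J/2\to I(m)$ and $J_2$ stays bounded. By \eqref{legendre} and the spectral gap of $-2\partial_\theta^2-q\cos\theta$, the functions $\zeta=\sqrt\rho$ converge to $\sqrt{\rho_q}$ in $L^2$. By \eqref{J2} they are bounded in $H^2$, so they also converge weakly in $H^2$ and strongly in $C^1$. Since $\rho_q>0$, Eq.~\eqref{J2} gives $\liminf J_2/J\ge\kappa(m)$. The first inequality in \eqref{main} now yields $\liminf2k[I_k(m)-I(m)]\ge\kappa(m)$. \qed

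\section{Proof of the bound for agents with memory}\label{app:memory}

We follow the Fisher information of the agent's posterior, in the spirit of the filtering bounds of Bobrovsky and Zakai \cite{BZ}. The symbols $J$ and $s$ without argument refer to $\rho$.

\paragraph{Information balance.}
Let $p_t$ be the density of $\theta_t$ given the record, and let $\Phi(t)=\E J(p_t)$. The angle $\int_0^tf$ is known to the agent. Adding it to each reading produces a reading of the uncontrolled process $\theta_0+\sqrt2\,\xi_t$, so the usual Bayes recursion applies.

Between observations, $\partial_tp=p''-f_tp'$. The drift does not depend on $\theta$, so \eqref{flow} gives $dJ(p_t)/dt=-2J_2(p_t)$. A reading $y$ multiplies $p$ by a factor proportional to $\rho(\theta+y)$. At the true heading, this adds $s(\theta^*)$ to $p'/p$. The added term is centered and independent of the past, so each observation increases $\E J(p)$ by exactly $J$. Therefore
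\[
\Phi(T)+2\int_0^T\E J_2(p_t)\,dt=\Phi(0)+\nu JT .
\]
By \eqref{ineq} and Jensen's inequality,
\begin{equation}\label{balance}
\limsup_{T\to\infty}\frac1T\int_0^T\Phi\,dt\le\min\Big(\frac{\nu J}2,\sqrt{\frac{\nu J}2}\Big).
\end{equation}

Put $Z_t=(p_t'/p_t-s)(\theta_t)$. Self-consistency gives $\E p_t=\rho$. Hence $\E[Z_t\mid\theta_t]=0$ and $\E Z_t^2=\Phi-J$. In particular $\Phi\ge J>0$, and \eqref{balance} implies $\nu\ge2$.

\paragraph{Cost of the estimation error.}
The mean torque is $b_t(\theta)=\E[f_tp_t(\theta)]/\rho(\theta)$. By It\^o's formula and self-consistency, it satisfies \eqref{stat} for almost every $t$, with a current that may depend on $t$. We may differentiate under the expectation, since $f_t$ is bounded and $\E\int|p_t'|\le\sqrt\Phi$. This gives
\[
b_t'(\theta)=\E\big[(f_t-b_t(\theta))Z_t\mid\theta_t=\theta\big].
\]
By the Cauchy--Schwarz inequality and \eqref{current},
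\begin{equation}\label{CRmem}
\E f_t^2\ge J+\av{|b_t'|}^2/\Phi(t).
\end{equation}

We claim that \eqref{stat} implies $\av{|b'|}\ge\sqrt J/(2\pi)$. First, $-\av{b'}=\av{bs}=J$, which proves the claim if $\sqrt J\ge1/\pi$. Otherwise $\osc\sqrt\rho\le\pi\sqrt J/2\le1/2$, and hence $\rho\ge1/4$. Since $\av s=0$, we then have
\[
J=\av{bs}\le\frac{\sqrt J}2\osc b\le\frac{\pi\sqrt J}2\int|b'|\le2\pi\sqrt J\,\av{|b'|},
\]
as claimed.

We insert the claim in \eqref{CRmem} and average over time. Jensen's inequality and \eqref{balance} give
\[
W\ge\frac J2+\frac1{8\pi^2}\max\Big(\frac2\nu,\sqrt{\frac{2J}\nu}\Big).
\]
Since $J/2\ge I(m)\ge m^2$, Theorem~\ref{thm:memory} follows. \qed

\section{Entropy balance for $N$ agents}\label{app:entropy}

Let $P$ be a stationary law of \eqref{dyn} with bounded torques $f=(f_1,\dots,f_N)$. We show that there are functions $S_i\in L^2(P)$ such that
\begin{equation}\label{entropy}
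\E\,\partial_{\theta_i}\varphi=-\E S_i\varphi\quad\text{for all smooth }\varphi(x,\theta),\qquad
\sum_i\E S_i^2=\sum_i\E f_iS_i .
\end{equation}
For nondegenerate diffusions this is a result of Bogachev and R\"ockner \cite{BR}. We include the argument because the positions carry no noise.

Let $x^\eta$ be $x$ plus an independent Gaussian displacement of variance $\eta$. Let $p$ be the law of $(x^\eta,\theta)$, and let $g=\E[f\mid x^\eta,\theta]$. Convolution in $x$ commutes with transport, so
\begin{equation}\label{moll}
\Delta_\theta p-\operatorname{div}_\theta(gp)=u_0\sum_i(\cos\theta_i,\sin\theta_i)\cdot\nabla_{x_i}p .
\end{equation}
Here $g$ is bounded. Also $|\nabla_xp|\le C_\eta p$, because the heat kernel of the torus is smooth and positive. For fixed $x$, Eq.~\eqref{moll} is elliptic in $\theta$. The kernel of $(1-\Delta_\theta)^{-1}$ and its gradient lie in $L^r$ for some $r>1$. Repeated use of Young's inequality therefore shows that $p(x,\cdot)$ is bounded, and then that it lies in $H^1$, uniformly in $x$.

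We test \eqref{moll} with $\log(p+\epsilon)$. The right side contributes a total $x$-derivative, so that
\[
\int\frac{|\nabla_\theta p|^2}{p+\epsilon}=\int\frac{p\,g\cdot\nabla_\theta p}{p+\epsilon}.
\]
By Cauchy--Schwarz, the left side is at most $\E|f|^2$. Letting $\epsilon\to0$, we find that $S^\eta=\nabla_\theta\log p(x^\eta,\theta)$ satisfies
\[
\E|S^\eta|^2=\E f\cdot S^\eta\le\E|f|^2 .
\]
Thus $|\E\operatorname{div}_\theta\varphi(x^\eta,\theta)|\le\|f\|_2\|\varphi(x^\eta,\theta)\|_2$ for smooth vector fields $\varphi$. We let $\eta\to0$ and apply the Riesz theorem to obtain $S$. The defining identity of $S$ gives $S^\eta=\E[S\mid x^\eta,\theta]$. This converges to $S$ in $L^2$, as one sees by approximating $S$ with continuous functions. This proves \eqref{entropy}.

We use the first identity in \eqref{entropy} in its disintegrated form. Given the positions and some of the headings, the remaining headings almost surely have a density $\varrho$ with $\sqrt\varrho\in H^1$ and $\partial_{\theta_j}\varrho=S_j\varrho$.

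\section{Proof of the bound for networks}\label{app:network}

We pass to a subsequence realizing the lower limit in \eqref{net}, and may assume that $W_N$ is bounded. We write $\overline\E$ for expectation followed by the average over $i$. The symbol $o(1)$ refers to $N\to\infty$ at fixed $k$ and $m$. Constants denoted by $c$ or $C$, with or without subscripts, depend only on $m_0$ and $\Delta$. By \eqref{entropy},
\begin{equation}\label{pyth}
2W_N=\overline\E S_i^2+\overline\E(f_i-S_i)^2 .
\end{equation}

Let $B_i=\{i\}\cup\mathcal N_i(x)$. Each agent belongs to at most $1+\Delta k$ of these blocks. Let $\varrho$ be the density of the headings in $B_i$, given all positions and all other headings. Put $\Psi=\arg M$ and $\Psi_i=\arg\sum_{j\notin B_i}e^{i\theta_j}$. The angle $\Psi_i$ is fixed by the conditioning. Since $|B_i|\le k+1$ and $|M|\to m>0$ in probability, $\max_i|M-me^{i\Psi_i}|\to0$ in $L^2$. Finally, let $T_\phi$ rotate all headings in $B_i$ by $\phi$. By \eqref{netrule}, $f_i\circ T_\phi=f_i$.

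\paragraph{A bound linear in $m$.}
Stationarity of $|M|^2$ gives
\[
\E|M|^2-\frac1N=\overline\E\big[f_i|M|\sin(\Psi-\theta_i)\big].
\]
Hence $m=\overline\E[f_i\sin(\Psi_i-\theta_i)]+o(1)$. The rotation $T_\pi$ changes the sign of $f_i\sin(\Psi_i-\theta_i)$, so that
\begin{align*}
\Big|\int f_i\sin(\Psi_i-\theta_i)\,\varrho\Big|
&\le\frac12\int|f_i|\,|\varrho-\varrho\circ T_\pi|\\
&\le\|f_i\sqrt\varrho\|_2\,\|\sqrt\varrho-\sqrt\varrho\circ T_\pi\|_2
\ \le\ \|f_i\sqrt\varrho\|_2\Big(\sum_{j\in B_i}\int S_j^2\varrho\Big)^{1/2}.
\end{align*}
The last step uses the Poincar\'e inequality $\|\sqrt\varrho-\int\sqrt\varrho\|_2\le\|\nabla\sqrt\varrho\|_2$ on the torus of headings. We average, and apply Cauchy--Schwarz and \eqref{pyth}, to obtain
\begin{equation}\label{linear}
m\le2\sqrt{1+\Delta k}\;W_N+o(1).
\end{equation}
On $[0,m_0]$ we have $I(m)\le Cm^2$. Therefore \eqref{linear} proves \eqref{net} whenever $m\sqrt k\le a$, for any sufficiently small constant $a=a(m_0,\Delta)>0$. From now on we assume $m\sqrt k>a$.

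\paragraph{The excess cost as a sum of squares.}
Choose $q$ with $m(q)=m$, and put $\sigma=\rho_q'/\rho_q$. The eigenvalue equation reads
\[
\sigma'+\tfrac12\sigma^2=-\lambda(q)-q\cos\theta .
\]
Let $\chi$ be a smooth cutoff that equals $1$ near $m$ and $0$ near $0$, and set $\beta_i=\chi(|M|)\,\sigma(\theta_i-\Psi)$. Then $\partial_{\theta_i}\beta_i=\chi(|M|)\,\sigma'(\theta_i-\Psi)+o(1)$ uniformly. The average of $\cos(\theta_i-\Psi)$ over $i$ is $|M|$. Hence, by \eqref{entropy} and \eqref{legendre},
\[
\overline\E S_i^2-\overline\E(S_i-\beta_i)^2=-\overline\E\big[2\partial_{\theta_i}\beta_i+\beta_i^2\big]=2I(m)+o(1).
\]
Together with \eqref{pyth}, this gives
\begin{equation}\label{excess}
2W_N-2I(m)=X+o(1),\qquad X:=\overline\E(f_i-S_i)^2+\overline\E(S_i-\beta_i)^2 .
\end{equation}
It remains to prove that $X\ge c/k-o(1)$.

Define the conditional quantities
\[
G_i=\int\big[f_i-\sigma(\theta_i-\Psi_i)\big]^2\varrho,\qquad
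H_i=\sum_{j\in B_i}\int\big[S_j-\sigma(\theta_j-\Psi_i)\big]^2\varrho .
\]
Since $\max_{i,j}|\beta_j-\sigma(\theta_j-\Psi_i)|\to0$ in $L^2$, we have
\begin{equation}\label{GH}
\overline\E G_i\le2X+o(1),\qquad \overline\E H_i\le(1+\Delta k)X+o(1).
\end{equation}

\paragraph{A two-point argument.}
We use Le Cam's two-point method \cite{lecam} to show that $G_i$ and $H_i$ cannot both be small. Measure all angles from $\Psi_i$, and let $\mu=\prod_{j\in B_i}\rho_q(\theta_j)$. Then $H_i=4\int|\nabla\sqrt{\varrho/\mu}|^2\mu$. For $m\le m_0$, the density $\rho_q$ is bounded above and below uniformly. It therefore satisfies a Poincar\'e inequality with a uniform constant, and by tensorization so does $\mu$. Thus
\begin{equation}\label{tv}
\|\varrho-\mu\|_1\le2\Big[1-\Big(\int\sqrt{\varrho\mu}\Big)^2\Big]^{1/2}\le C\sqrt{H_i}.
\end{equation}
Differentiating in $\phi$ gives, for $\phi>0$,
\begin{equation}\label{tv2}
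\|\mu\circ T_\phi-\mu\|_1\le\phi\int\Big|\sum_{j\in B_i}\sigma(\theta_j)\Big|\,\mu\le C\phi\,m\sqrt k .
\end{equation}

Let $w=\sigma(\theta_i+\phi)-\sigma(\theta_i)$, with $0<\phi\le1$. The function $w/(q\phi)$ extends continuously to $q=0$ and $\phi=0$. It never vanishes identically, since $\rho_q$ has a nonzero first harmonic for $q>0$ and $\sigma/q\to-\sin\theta$ as $q\to0$. By compactness,
\[
\|w\|_\infty\le Cm\phi,\qquad \int w^2\mu\ge c_1m^2\phi^2 .
\]

Put $g=f_i-\sigma(\theta_i)$. The invariance of $f_i$ gives $w=g-g\circ T_\phi$. Moreover,
\[
\min(\varrho,\varrho\circ T_\phi)\ge\mu-|\varrho-\mu|-|\varrho\circ T_\phi-\mu|.
\]
Using \eqref{tv} and \eqref{tv2}, we obtain
\[
4G_i\ge\int w^2\min(\varrho,\varrho\circ T_\phi)\ge m^2\phi^2\big(c_1-C_1\sqrt{H_i}-C_1\phi\,m\sqrt k\big).
\]
The constants $c_1$ and $C_1$ do not depend on $a$, so we may assume $C_1a\le c_1/2$. Take $\phi=a/(m\sqrt k)<1$. Since $C_1\sqrt{H_i}\le c_1/4+C_1^2H_i/c_1$, we conclude that
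\[
G_i+\frac{C_2}k\,H_i\ge\frac{c_2}k .
\]
Averaging and using \eqref{GH} gives $X\ge c/k-o(1)$. By \eqref{excess}, this proves Theorem~\ref{thm:network}. \qed

\end{document}
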